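\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand\nf[1]{\lVert#1\rVert_F}
\newcommand\ns[1]{\lVert#1\rVert_2}
\newcommand\hb[1]{\hat{\bm{#1}}}
\newcommand\wb[1]{\widetilde{\bm{#1}}}
\newcommand\E{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand\stmt[1]{\medskip\noindent\emph{\textbf{#1:}}}
\newcommand\head[1]{\medskip\noindent\textit{#1:}}

\title{An Elementary Error Bound for Toeplitz-Hankel\\ Covariance Reconstruction of Non-circular Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the error bound of Zhang, Wang, Tian, Leus and Zhang for low-rank Toeplitz-Hankel covariance reconstruction (LRTHCR). The original argument invokes the theory of decomposable regularizers and a concentration theorem for sample covariance matrices. We replace the former by a one-line trace inequality, and the latter by Jensen's inequality over the matrix entries. The factor $8$ in the bound drops to $3$, and the failure probability for $L$ snapshots drops from $5/L$ to $2/L$. A supplement shows that the regularization constants can be chosen independently of all dimensions. Examples show that none of the modeling assumptions can be dropped.
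\end{abstract}

\section{Introduction}
\label{sec:intro}
For uncorrelated strictly non-circular (NC) sources, the covariance and the pseudo-covariance form one low-rank augmented matrix with Toeplitz and Hankel blocks. Zhang et al.~\cite{Zhang} estimate this matrix from subsampled data by trace-penalized least squares, and their main theorem bounds the Frobenius error. Its closest predecessor is the guarantee of Li and Chi \cite[Theorem~4]{LiChi} for Toeplitz matrices observed on a sparse ruler.

The only proof of the LRTHCR bound known to us is the sketch in \cite{Zhang}, which rests on two external results. Lemma~1 of Negahban et al.~\cite{Negahban} confines the error to a cone on which the nuclear norm is controlled by the Frobenius norm. The results of Bunea and Xiao \cite{Bunea} then bound the deviation of the sample covariance.

We show that neither is needed. The penalty involves only the trace of the error, and positive semi-definiteness bounds this trace from below directly. The squared deviation of the sample covariance is a sum over its entries, and convexity reduces it to a single entry, whatever the dependence among them. These observations give Lemmas~1 and~2, from which the theorem follows in a few lines.

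The ingredients have precedents. We keep from \cite{Zhang} the comparison with the ground truth and the ruler inequality \eqref{eq:ruler}, which we reprove. First-order optimality is used for nuclear-norm penalties in \cite{KLT}. The trace inequality \eqref{eq:trace} is the positive semi-definite (PSD) case of the subgradient inequality for the nuclear norm, and positivity is exploited similarly in \cite{PhaseLift,Slawski}. The hyperbolic cosine of a norm is a classical device \cite{Pinelis}, and Lemma~2(a) is the usual step toward Bernstein's inequality \cite{Vershynin}. Our contribution is the short route through these tools.

\textit{Notations:} $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$ stand for transposition, conjugation and their composition. Hermitian matrices form a real vector space with inner product $\langle\bm{A},\bm{B}\rangle=\Tr(\bm{A}\bm{B})$ and norm $\nf{\cdot}$. We write $\ns{\cdot}$ for the spectral or Euclidean norm. The letters $\gamma,\gamma_1,\gamma_2,\dots$ denote independent real standard Gaussian variables.

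\section{Signal Model}
\label{sec:model}
We work in the model of \cite{Zhang}. For $\Omega\subseteq\{1,\dots,M\}$ of size $N$, the data are $L\ge2$ independent and identically distributed snapshots
\begin{equation}\label{eq:model}
\bm{y}(t)=\bm{x}_\Omega(t)+\bm{n}(t),\qquad
\bm{x}(t)=\sum_{k=1}^{K}s_k'(t)e^{j\phi_k}\bm{a}(f_k).
\end{equation}
Here $K\ge1$, $\bm{a}(f)=[1,e^{j2\pi f},\dots,e^{j2\pi(M-1)f}]^T$, and the real amplitudes $s_k'(t)$ are zero-mean and uncorrelated with powers $r_k>0$. The noise is circular Gaussian with covariance $\sigma^2\bm{I}$ and is independent of the sources.

Let $\mathcal{S}$ be the real vector space of matrices
\[
\begin{bmatrix}\bm{T}&\bm{H}\\ \bm{H}^*&\bm{T}^*\end{bmatrix},\qquad
\bm{T}\in\mathbb{C}^{M\times M}\text{ Hermitian Toeplitz},\quad \bm{H}\in\mathbb{C}^{M\times M}\text{ Hankel},
\]
and let $\mathcal{S}_+$ be the convex cone of its PSD members. For $\bm{R}\in\mathcal{S}$, let $\bm{R}_{\Omega'}$ be the principal submatrix on $\Omega'=\Omega\cup(\Omega+M)$. The ground truth $\bm{R}_a^\star\in\mathcal{S}_+$ is the covariance of $[\bm{x}^T,\bm{x}^H]^T$. This vector is linear in the $K$ real amplitudes, so $\bm{R}_a^\star$ has rank at most $K$. The vector $\bm{z}=[\bm{y}^T,\bm{y}^H]^T$ has covariance
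\[
\bm{R}_z=\bm{R}^\star_{\Omega'}+\sigma^2\bm{I},
\]
all of whose diagonal entries equal $\rho=\sum_k r_k+\sigma^2$.

Put $\hb{R}_z=\frac1L\sum_t\bm{z}(t)\bm{z}^H(t)$, and let $\hat\sigma^2$ be its smallest eigenvalue. The LRTHCR estimate is
\begin{equation}\label{eq:est}
\wb{R}_a=\underset{\bm{R}\in\mathcal{S}_+}{\arg\min}\ \tau\Tr(\bm{R})+\tfrac12\nf{\hb{R}_z-\hat\sigma^2\bm{I}-\bm{R}_{\Omega'}}^2 .
\end{equation}
We abbreviate
\[
\bm{W}=\hb{R}_z-\bm{R}_z,\qquad \delta=\hat\sigma^2-\sigma^2,\qquad \epsilon=\sqrt{(\ln L)/L}<1 .
\]

The standing assumptions are as follows.
\begin{itemize}
\item[(A1)] \textit{Complete ruler.} Every diagonal and every anti-diagonal of an $M\times M$ matrix meets $\Omega\times\Omega$. Equivalently, $\bm{R}\in\mathcal{S}$ is identifiable from $\bm{R}_{\Omega'}$.
\item[(A2)] \textit{Noise subspace.} $\bm{R}^\star_{\Omega'}$ is singular, so that $\sigma^2$ is the smallest eigenvalue of $\bm{R}_z$. This is automatic when $K<2N$.
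\item[(A3)] \textit{Light tails.} For some $\kappa>0$, every entry of $\bm{y}$ satisfies $\E\exp(|y_i|^2/(\kappa\rho))\le2$.
\end{itemize}
Assumption (A1) is the identifiability hypothesis of \cite{Zhang}. The other two are implicit there: (A2) underlies the choice of $\hat\sigma^2$, and (A3) follows from the sub-Gaussian assumption needed to apply \cite{Bunea}. Section~\ref{sec:examples} shows that the bound is false if any of the three is omitted. Gaussian sources satisfy (A3) with $\kappa=3$, because $|y_i|^2/\rho$ is then distributed as a convex combination of $\gamma_1^2$ and $\gamma_2^2$, and $\E e^{\gamma^2/3}=\sqrt3$.

\section{Proposed Method}
\label{sec:proposed}
This section proves one deterministic estimate and one probabilistic estimate.

\subsection{Error Control via Positivity}

\stmt{Lemma 1} Let $\bm{R}^\circ\in\mathcal{S}_+$ have rank at most $k$, let $\bm{E}$ be Hermitian, and let $\lambda\ge0$. The minimizer $\wb{R}$ of $\lambda\Tr(\bm{R})+\frac12\nf{\bm{R}^\circ_{\Omega'}+\bm{E}-\bm{R}_{\Omega'}}^2$ over $\mathcal{S}_+$ satisfies
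\[
\nf{\wb{R}-\bm{R}^\circ}\le\sqrt{M}\,\bigl(\nf{\bm{E}}+\lambda\sqrt{kM}\bigr).
\]

\head{Proof} By (A1) the objective is strongly convex on $\mathcal{S}$, so $\wb{R}$ exists and is unique. Put $\bm{\Delta}=\wb{R}-\bm{R}^\circ$ and $d=\nf{\bm{\Delta}_{\Omega'}}$. Each diagonal of a Toeplitz block of $\bm{\Delta}$, and each anti-diagonal of a Hankel block, consists of at most $M$ equal entries. By (A1), one of them lies in $\bm{\Delta}_{\Omega'}$. Hence
\begin{equation}\label{eq:ruler}
\nf{\bm{\Delta}}\le\sqrt{M}\,d .
\end{equation}
Let $\bm{P}$ be the orthogonal projector onto the range of $\bm{R}^\circ$. Then $\Tr(\bm{P}\bm{R}^\circ)=\Tr(\bm{R}^\circ)$, while $\Tr(\bm{P}\wb{R})\le\Tr(\wb{R})$ because $\wb{R}$ is PSD. Thus
\begin{equation}\label{eq:trace}
-\Tr(\bm{\Delta})\le-\langle\bm{P},\bm{\Delta}\rangle\le\sqrt{k}\,\nf{\bm{\Delta}}\le\sqrt{kM}\,d .
\end{equation}
The derivative of the objective at $\wb{R}$ toward the feasible point $\bm{R}^\circ$ is nonnegative. This is the first inequality in
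\[
d^2\le\langle\bm{E},\bm{\Delta}_{\Omega'}\rangle-\lambda\Tr(\bm{\Delta})\le\bigl(\nf{\bm{E}}+\lambda\sqrt{kM}\bigr)d .
\]
So $d\le\nf{\bm{E}}+\lambda\sqrt{kM}$, and \eqref{eq:ruler} gives the claim. $\hfill\square$

\subsection{Concentration via Convexity}
Call a real random variable $\xi$ \emph{tame} if $\E e^{Lu\xi}\le e^{Lu^2}$ for all $|u|\le1$.

\stmt{Lemma 2} (a) Let $\zeta(1),\dots,\zeta(L)$ be independent copies of a real variable $\zeta$ with $\E e^{|\zeta|}\le2$. Then $\frac1L\sum_t\zeta(t)-\E\zeta$ is tame.

(b) If $\xi_1,\dots,\xi_m$ are tame, with any joint distribution, then $\sum_i\xi_i^2\le4m\epsilon^2$ with probability at least $1-2/L$.

\head{Proof} (a) For $|u|\le1$, the exponential series gives $e^{u\zeta}\le1+u\zeta+u^2(e^{|\zeta|}-1)$. Hence $\E e^{u\zeta}\le1+u\E\zeta+u^2\le e^{u\E\zeta+u^2}$. Multiply over the $L$ copies.

(b) The function $\psi(x)=\cosh(L\epsilon\sqrt{x})$ is a power series in $x$ with positive coefficients, so it is increasing and convex on $[0,\infty)$. Jensen's inequality and tameness at $u=\pm\epsilon$ give
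\[
\E\,\psi\Bigl(\frac1m\sum_i\xi_i^2\Bigr)\le\frac1m\sum_i\E\cosh(L\epsilon\xi_i)\le e^{L\epsilon^2}=L .
\]
Since $\psi(4\epsilon^2)=\cosh(2\ln L)\ge L^2/2$, Markov's inequality finishes the proof. $\hfill\square$

\section{Performance Guarantee}
\label{sec:guarantee}
This section derives Theorem~1 of \cite{Zhang}, with $3$ in place of $8$ and $2L^{-1}$ in place of $5L^{-1}$. A supplement then sharpens the choice of $\tau$.

\subsection{The Error Bound}

\stmt{Theorem 1} Assume (A1)--(A3), and let
\begin{equation}\label{eq:tau}
\tau\ge\bigl(C_1\Tr(\bm{R}^\star_{\Omega'})+C_2\sigma^2\bigr)\sqrt{\frac{\ln L}{L}}
\end{equation}
with $C_1=3\kappa$ and $C_2=6\kappa N$. With probability at least $1-2L^{-1}$,
\begin{equation}\label{eq:main}
\nf{\wb{R}_a-\bm{R}_a^\star}\le\tau\sqrt{M}\,\bigl(3\sqrt{KM}+1\bigr).
\end{equation}

\head{Proof} First, let $\zeta$ be the real or imaginary part of $z_iz_l^*/(\kappa\rho)$. As $|z_iz_l^*|\le\frac12(|z_i|^2+|z_l|^2)$, convexity and (A3) give $\E e^{|\zeta|}\le2$. By Lemma~2(a), the $8N^2$ real and imaginary parts of the entries of $\bm{W}/(\kappa\rho)$ are tame. By Lemma~2(b), with probability at least $1-2/L$,
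\[
\nf{\bm{W}}\le\sqrt{32}\,N\kappa\rho\,\epsilon=\sqrt8\,\kappa\bigl(\Tr(\bm{R}^\star_{\Omega'})+2N\sigma^2\bigr)\epsilon\le\tau .
\]
Next, $\hat\sigma^2$ and $\sigma^2$ are the minima of $\bm{v}^H\hb{R}_z\bm{v}$ and $\bm{v}^H\bm{R}_z\bm{v}$ over unit vectors, the latter by (A2). Therefore
\begin{equation}\label{eq:weyl}
|\delta|\le\ns{\bm{W}}\le\nf{\bm{W}} .
\end{equation}
Finally, \eqref{eq:est} is the problem of Lemma~1 with $\bm{R}^\circ=\bm{R}_a^\star$, $\lambda=\tau$ and $\bm{E}=\bm{W}-\delta\bm{I}$. On the above event $\nf{\bm{E}}\le(1+\sqrt{2N})\tau$, so
\[
\nf{\wb{R}_a-\bm{R}_a^\star}\le\tau\sqrt{M}\,\bigl(1+\sqrt{2N}+\sqrt{KM}\bigr).
\]
This implies \eqref{eq:main}, because $N\le KM$. $\hfill\square$

\head{Remark 1} The constants $C_1,C_2$ are unspecified in \cite{Zhang}, but the argument there also needs $C_2$ to grow linearly with $N$. It starts from $\tau\ge2\nf{\bm{W}-\delta\bm{I}}$. For $2N>L$ and vanishing signal power, $\bm{W}-\delta\bm{I}$ reduces to $\hb{R}_z$. This matrix has rank at most $L$, so its norm is at least $\Tr(\hb{R}_z)/\sqrt{L}$, which concentrates at $2N\sigma^2/\sqrt{L}$.

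\subsection{Supplement: Dimension-Free Constants}
The proof of the error bound is complete. We now go beyond the argument of \cite{Zhang} and remove $N$ from $C_2$, using the same two lemmas. The one extra tool is the standard net bound \cite[Lemmas~5.2 and~5.4]{Vershynin}, applied in $\mathbb{C}^{2N}\cong\mathbb{R}^{4N}$: there is a set $\mathcal{N}$ of at most $9^{4N}$ unit vectors such that $\ns{\bm{B}}\le2\max_{\bm{v}\in\mathcal{N}}|\bm{v}^H\bm{B}\bm{v}|$ for every Hermitian $\bm{B}$.

\stmt{Theorem 2} Assume (A1), (A2) and jointly Gaussian sources, and let \eqref{eq:tau} hold with $C_1=C_2=12$. With probability at least $1-5L^{-1}$,
\[
\nf{\wb{R}_a-\bm{R}_a^\star}\le7\tau M\sqrt{K}\le\tau\sqrt{M}\,\bigl(8\sqrt{KM}+1\bigr).
\]

\head{Proof} We may assume $L\ge6$. Put $b=3(\Tr(\bm{R}^\star_{\Omega'})+\sigma^2)$, so that $b\ge3\ns{\bm{R}_z}$ and $\tau\ge4b\epsilon$.

First, we claim that
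\begin{equation}\label{eq:tame}
\langle\bm{W},\bm{B}\rangle/b\ \text{ is tame for every Hermitian $\bm{B}$ with }\nf{\bm{B}}=1 .
\end{equation}
Write $\bm{z}=\bm{F}\bm{g}$, where $\bm{g}$ is a real standard Gaussian vector and $\bm{F}\bm{F}^H=\bm{R}_z$. Diagonalizing $\mathrm{Re}(\bm{F}^H\bm{B}\bm{F})$ gives $\bm{z}^H\bm{B}\bm{z}/b=\sum_i c_i\gamma_i^2/3$ with $\sum_ic_i^2\le9\ns{\bm{R}_z}^2/b^2\le1$. By Lemma~2(a), $\langle\bm{W},\bm{B}\rangle/b=\sum_ic_i\xi_i$ with independent tame $\xi_i$. Multiplying their moment generating functions proves \eqref{eq:tame}.

Next, let $\bm{V}$ be the orthogonal projection of $\bm{W}$ onto $\{\bm{R}_{\Omega'}:\bm{R}\in\mathcal{S}\}$, a space of real dimension $6M-3$. With probability at least $1-5/L$,
\begin{equation}\label{eq:three}
\nf{\bm{V}}\le2b\epsilon\sqrt{6M},\qquad \delta\le2b\epsilon,\qquad -\delta\le14b\epsilon\sqrt{N}.
\end{equation}
To check these bounds, note that a tame $\xi$ obeys $\Pr\{\xi>cu\}\le e^{-(c-1)Lu^2}$ for $0<u\le1$, by Markov's inequality.
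\begin{itemize}
\item The first fails with probability at most $2/L$, by Lemma~2(b) applied to the coordinates of $\bm{V}/b$ in an orthonormal basis.
\item For a fixed unit null vector $\bm{v}$ of $\bm{R}^\star_{\Omega'}$, we have $\delta\le\langle\bm{W},\bm{v}\bm{v}^H\rangle$. So the second fails with probability at most $e^{-L\epsilon^2}=1/L$.
\item Put $u=\epsilon\sqrt{N}$. If $u>1$, the third holds because $-\delta\le\sigma^2\le b$. Otherwise, by \eqref{eq:weyl}, its failure forces $|\bm{v}^H\bm{W}\bm{v}|>7bu$ for some $\bm{v}\in\mathcal{N}$. This has probability at most $2\cdot9^{4N}L^{-6N}\le2/L$, since $9^4<6^5$.
\end{itemize}

Finally, members of $\mathcal{S}$ have constant diagonal, so $\Tr(\bm{R}_{\Omega'})=\frac NM\Tr(\bm{R})$. Up to an additive constant, the objective in \eqref{eq:est} therefore equals
\[
\lambda\Tr(\bm{R})+\tfrac12\nf{\bm{R}^\star_{\Omega'}+\bm{V}-\bm{R}_{\Omega'}}^2,\qquad\lambda=\tau+\delta N/M .
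\]
Assume \eqref{eq:three}, which gives $\nf{\bm{V}}\le\tau\sqrt{3M/2}$ and $\lambda\le\frac32\tau$. If $\lambda\ge0$, Lemma~1 bounds the error by $\tau M(\sqrt{3/2}+\frac32\sqrt{K})$.

If $\lambda<0$, put $\mu=-\lambda M/N$, so that $0<\mu\le-\delta\le\frac72\tau\sqrt{M}$. Up to a constant, the objective is $\frac12\nf{\bm{R}^\star_{\Omega'}+\mu\bm{I}+\bm{V}-\bm{R}_{\Omega'}}^2$. Apply Lemma~1 with $\bm{R}^\circ=\bm{R}_a^\star+\mu\bm{I}$ and no penalty. By the triangle inequality, the error is at most
\[
\sqrt{M}\nf{\bm{V}}+\mu\sqrt{2M}\le\tau M\bigl(\sqrt{3/2}+7/\sqrt2\bigr).
\]
In both cases it is at most $7\tau M\sqrt{K}$. $\hfill\square$

\head{Remark 2} Gaussian sources were used only for \eqref{eq:tame}. Suppose instead that $\E\exp(|x_i|^2/(\kappa\sum_kr_k))\le2$ for all $i$. Write $\bm{z}=\bm{w}+\bm{n}'$ as signal plus noise, and put $S=\Tr(\bm{R}^\star_{\Omega'})$. Given $\bm{w}$, the term $2\,\mathrm{Re}(\bm{w}^H\bm{B}\bm{n}')$ is centered Gaussian with standard deviation at most $2\sigma\ns{\bm{w}}$. So $|\bm{z}^H\bm{B}\bm{z}-\bm{n}'^H\bm{B}\bm{n}'|$ is stochastically dominated by $2\ns{\bm{w}}^2+\sigma^2\gamma^2$. By convexity, Lemma~2(a) applies to this difference at scale $2\kappa S+3\sigma^2$. The Gaussian argument handles $\bm{n}'^H\bm{B}\bm{n}'$ at scale $3\sigma^2$. Convex combinations of tame variables are tame, so \eqref{eq:tame} holds with $b=2\kappa S+6\sigma^2$. Theorem~2 thus holds for such sources with $C_1=8\kappa$ and $C_2=24$.

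\section{Examples}
\label{sec:examples}
This section shows that each standing assumption is needed, for the bound of \cite{Zhang} as well as for ours. We take equality in \eqref{eq:tau} with any fixed $C_1,C_2$, so that the asserted bound tends to zero as $L\to\infty$.

First, a ruler that is complete only for differences is not enough. The sums matter too, as is familiar in NC array design \cite{Gupta}. Let $M=7$ and $\Omega=\{1,2,5,7\}$, the set used in the simulations of \cite{Zhang}. Both $\Omega$ and $\Omega'$ realize all differences, but $5,11\notin\Omega+\Omega$. Take $K=6<2N$ unit-power Gaussian sources with $f_k=k/6$ and $e^{2j\phi_k}=\theta(-1)^k$ for $k=-2,\dots,3$, where $\theta=\pm1$. The Toeplitz block does not depend on $\theta$. The Hankel block has entries
\[
\theta\sum_{k=-2}^{3}e^{j2\pi k(i+l+1)/6}=
\begin{cases}6\theta,&i+l\in\{5,11\},\\ 0,&\text{otherwise}.\end{cases}
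\]
The two signs give identically distributed data, but their ground truths are at Frobenius distance $48$. No estimator is consistent for both.

Next, suppose that (A2) fails, and let $\nu>0$ be the smallest eigenvalue of $\bm{R}^\star_{\Omega'}$. Then $\hb{R}_z-\hat\sigma^2\bm{I}\to\bm{R}^\star_{\Omega'}-\nu\bm{I}$ in probability. Optimality of $\wb{R}_a$ among its positive multiples gives
\[
\tau\Tr(\wb{R}_a)=\langle\hb{R}_z-\hat\sigma^2\bm{I}-\wb{R}_{\Omega'},\wb{R}_{\Omega'}\rangle .
\]
If $\wb{R}_a\to\bm{R}_a^\star$ in probability, we would get $0=-\nu\Tr(\bm{R}^\star_{\Omega'})$, which is impossible. Thus the bound fails in every instance that violates (A2).

Finally, no constants serve all source distributions. Let $K=1$, and let $s_1'$ equal $\pm\eta^{-1/2}$ with probability $\eta/2$ each, and $0$ otherwise. The phases $\phi_1=0$ and $\phi_1=\pi/2$ give ground truths at distance $2\sqrt2M$. Their data distributions differ by at most $L\eta$ in total variation. Choosing $L$ large and then $\eta$ small violates the bound for one of the two.

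\section{Conclusion}
\label{sec:conclusion}
This paper derives the LRTHCR error bound from a count of repeated entries, a trace inequality for PSD matrices, and Jensen's inequality. The proof uses no nuclear norm, no cone condition and no matrix concentration theorem. It also gives explicit constants and identifies the assumptions on which the guarantee depends.

\end{document}
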